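# Heterogeneous Partitions, Information Loss and the Universality of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repositories that cannot pool their records rarely hold identically distributed data. We study learning when an i.i.d. sample is divided among machines by an unknown, data-dependent rule, and each machine sends one short message. Two methods are insensitive to the rule: KL-averaging in an auxiliary exponential family, and forwarding a random subsample. We prove that they are essentially the only ones. Suppose the distributions in the model share a common component and have light-tailed differences, and that there are at least logarithmically many machines. Then, for the worst partition, arbitrary $B$-bit messages are worth no more than $B$ sufficient statistics of the whole sample plus $B$ raw points per machine, up to constant and logarithmic factors. The bound is non-asymptotic and dimension-free. It yields a simulation theorem for all protocols, and a Pitman–Koopman–Darmois theorem for communication. For mixtures of $\kappa\ge3$ Gaussians in $\mathbb R^D$, which have only $O(\kappa D)$ parameters, we show that the message length needed for the centralized rate is $D^{2\kappa-3}$, up to one logarithmic factor.

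## 1 Introduction

Hospitals, sensors and personal devices often have to fit a common model without pooling their records, and repeated communication may be slow or forbidden. Their data are seldom alike, because which site holds a record usually depends on what the record says. A basic question is how much information survives when each site speaks only once.

Liu and Ihler (2014) studied the procedure in which every machine reports a local maximum likelihood estimate (MLE). They showed that averaging the local models in KL divergence recovers the global MLE in a full exponential family. For a curved family and a random partition, their analysis gives a loss of about $\gamma^2$ observations per machine, where $\gamma$ is the curvature of Efron (1975). Their experiments also found KL-averaging robust when the data were split by label. Two questions remain. What is lost when the partition is not random? And are exponential families special only because the messages are MLEs, or do they govern every possible message?

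In this work we answer both questions through one inequality. With $n$ observations, $d$ machines and $B$ bits per machine, the information available under the worst partition is bounded by two terms. The first is the information in the best $B$-dimensional exponential family fitted to all $n$ observations. The second is, up to logarithms and a tail factor, the information in $dB$ raw observations. It follows that any protocol can be simulated by KL-averaging and subsampling, and that a nearly lossless protocol exists only if the model's scores are close to those of a small exponential family. We also determine the communication needed to learn Gaussian mixtures at the centralized rate. The results allow each machine to read earlier messages, so they cover tree aggregation and continual learning with bounded memory.

**Related Work.** KL-averaging is due to Merugu and Ghosh (2003). Han and Liu (2016) and Zhang and Chen (2022) analyze related combination rules for random partitions. Learning from sums of fixed statistics is studied by Gribonval et al. (2021). Lower bounds for identically distributed machines (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020) give no obstruction once one machine can solve the problem and send the answer. Ours applies far beyond that point. With one observation per machine, short messages are related to statistical queries (Steinhardt et al., 2016; Dagan and Feldman, 2020). For heterogeneous data, lower bounds are known for particular problems, including quadratic optimization (Arjevani and Shamir, 2015), continual PAC learning (Chen et al., 2022) and PCA (Price and Xun, 2024).

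The closest structural results show that streaming algorithms can be replaced by linear sketches (Li et al., 2014; Hosseini et al., 2019). They need long streams with deletions or modular updates, and the equivalence can fail for restricted streams (Kallaugher and Price, 2020). A partition of a dataset allows no deletions. Our proof hides the relevant direction among decoys, as in the index problem (Kremer et al., 1999). Nested hidden sets also occur in Kapralov (2013). The new step is to pass a perturbation through a chain of machines at a cost that hardly depends on their sample sizes.

## 2 Problem Setting

Fix a probability measure $\nu$ on a standard Borel space. Densities, inner products and the norms $\|\cdot\|_s$ refer to $\nu$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $P_V$ for orthogonal projection onto $V\subset L^2(\nu)$. Constants $c,C>0$ are universal unless stated otherwise. Throughout, $n\ge\max(d,8)$ and $s=2\log n$.

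Let $x^1,\dots,x^n$ be i.i.d. with density $p\in\mathcal P$. A *partition rule* $\pi$ sends each $x^i$ independently to machine $k\in[d]$ with probability $\pi(k\mid x^i)$. Let $\alpha_k$ be the set of indices sent to machine $k$. The rule is *balanced* for $p$ if every machine has overall probability $1/d$. Choosing a balanced rule is the same as choosing local densities $q_1,\dots,q_d$ with average $p$, through $\pi(k\mid x)=q_k(x)/(d\,p(x))$. The assignment $\alpha=(\alpha_k)$ is then uniform, and given $\alpha$ the machines hold independent samples from the $q_k$. The machines do not know the rule.

In a *protocol*, the machines speak once each, in a fixed order. The message $M_k$ is any measurable function of the local points and their indices, the earlier messages, and shared randomness $\omega$. It consists of $b_1$ bits and at most $b_2$ local points, with distinct indices. The protocol has *length* $B$, a positive integer, if
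$$b_1+b_2\log_2(4n)\le B .$$
A fusion center computes an estimate $\hat p$ from $\omega$ and $M=(M_1,\dots,M_d)$. We write $\mathbb M_{p,\pi}$ for the law of $(\omega,M)$. A *random rule* is drawn independently of the data and of $\omega$, and $\mathbb M_{p,\pi}$ is then averaged over it.

A protocol *has error* $\epsilon$ in a pseudometric $\ell$ if $\Pr(\ell(\hat p,p)\le\epsilon)\ge2/3$ for all $p\in\mathcal P$ and all balanced rules. Total variation is at most $H$, so such a protocol satisfies
$$H^2(\mathbb M_{p,\pi},\mathbb M_{p',\pi'})\ge1/9\qquad\text{whenever }\ell(p,p')>2\epsilon, \tag{1}$$
for all balanced random rules $\pi,\pi'$.

We compare general protocols with two methods. For the first, take a $K$-dimensional space $V$ of functions with basis $\phi$, and fit the auxiliary exponential family with sufficient statistics $\phi$. This family need not contain $p$. In moment coordinates the local MLE, extended to the boundary if necessary, is the local mean $\hat\mu_k$ of $\phi$. The two methods are
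$$\textit{KL-Averaging in }V:\quad \hat\mu=\sum_k\frac{|\alpha_k|}{n}\hat\mu_k,$$
$$\textit{Subsampling}:\quad\text{forward the points }x^i\text{ with }i\le n_0 .$$

## 3 Exactness under Arbitrary Partitions

We first record what these methods achieve. The exactness statement is that of Liu and Ihler (2014), and the rest is elementary.

**Theorem 3.1.** *The outputs of KL-averaging and subsampling do not depend on the partition. If $p,p'\le1/\delta$ and $u=p'-p$, they give tests between $p$ and $p'$ with error probabilities at most*
$$\frac{4}{\delta\,n\|P_Vu\|_2^2}\qquad\text{and}\qquad\frac{4}{\delta\,n_0\|u\|_2^2},$$
*respectively.*

*Proof.* We have $\hat\mu=n^{-1}\sum_i\phi(x^i)$. Take $\varphi=P_Vu$ or $\varphi=u$. Its means under $p$ and $p'$ differ by $\|\varphi\|_2^2$, and both variances are at most $\|\varphi\|_2^2/\delta$. Compare the sample mean with the midpoint and apply Chebyshev's inequality. ∎

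**Example 3.2 (A Biased Coordinate).** Let $\nu$ be uniform on $\{\pm1\}^D$. Let $p=1+x_l/4$ and $p'=p+\Delta x_l$, with $0<\Delta\le1/4$ and $l$ unknown. Under a random partition, a machine with enough data finds $l$ and reports that coordinate. Under a heterogeneous partition, a machine may receive uniform data and have no idea which coordinate matters. Any fixed $V$ has $\|P_Vu\|_2^2\le\Delta^2K/D$ on average over $l$. The guarantees above then need $\Delta^2\gtrsim D/(Kn)$ or $\Delta^2\gtrsim1/n_0$.

One might hope to do better by letting each machine describe whatever looks unusual in its own data. The next section shows that little can be gained.

## 4 Information Loss under Heterogeneous Partitions

Curvature measures how well an exponential family approximates the model near the true parameter. It is the relevant quantity when every machine can locate that parameter. With heterogeneous data, one family has to serve all parameters at once.

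### 4.1 Spectrum and Width

Let $\rho$ be a distribution on pairs of densities $(p,p')$, given by jointly measurable versions, and let $u=p'-p$.

**Definition 4.1 (Spectrum).** Put $\Sigma_\rho=\mathbb E_\rho[u\otimes u]$, an operator on $L^2(\nu)$. For a positive operator $\Sigma$, let $\Lambda_B(\Sigma)$ be the sum of its $B$ largest eigenvalues. Thus
$$\Lambda_B(\Sigma_\rho)=\max_{\dim V\le B}\mathbb E_\rho\|P_Vu\|_2^2 .$$

**Definition 4.2 (Width).** Suppose every pair has the form $p'=p(1+S/\sqrt n)$, with score $S$ normalized by $\mathbb E_pS^2=1$. The *$K$-width* of $\rho$ is
$$w_K(\rho)=\inf_{\dim V\le K}\ \mathbb E_\rho\min_{g\in V}\operatorname{var}_p(S-g).$$

In the large-sample limit, $\min_{g\in V}\operatorname{var}_p(S-g)$ is the fraction of Fisher information lost by the method of moments based on $V$. So $w_K$ is the average loss of the best $K$-dimensional exponential family.

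### 4.2 Lower Bound

**Theorem 4.3 (Lower Bound).** *Suppose that $\rho$-almost surely $p,p'\ge\delta$ and $\|p'-p\|_s\le U$. Let $J$ be an integer with $2\le J\le\min\{\delta d/4,\lceil\log n\rceil\}$. Each pair can be assigned balanced random rules $\pi,\pi'$ such that every protocol of length $B$ satisfies*
$$\mathbb E_\rho H^2(\mathbb M_{p,\pi},\mathbb M_{p',\pi'})\le\frac C\delta\Big[n\,\Lambda_B(\Sigma_\rho)+dB\,U^2\,J^3n^{1/J}\log n\Big].$$
*In particular, if $d\ge8\delta^{-1}\log n$, then $J=\lceil\log n\rceil$ gives*
$$\mathbb E_\rho H^2(\mathbb M_{p,\pi},\mathbb M_{p',\pi'})\le\frac C\delta\Big[n\,\Lambda_B(\Sigma_\rho)+dB\,U^2\log^4n\Big]. \tag{2}$$

*Sketch of Proof.* Hide $u$ among at least $n$ decoys drawn from $\rho$. Choose nested sets of candidates $T_0\subset\dots\subset T_J$, where $T_0$ contains only $u$ and each set is $r\approx n^{1/J}$ times larger than the last. Arrange some of the machines in chains. On link $j$, add a Gaussian combination of the candidates in $T_j$ to one local density and subtract it from the neighboring one. The pooled distribution is unchanged.

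A change of the pooled distribution in direction $u$ can now be passed down a chain by shifting one Gaussian coefficient on each link. The machines on link $j$ know only that the true candidate lies in $T_{j-1}$. Each therefore reveals about $B/|T_{j-1}|$ nats on that coefficient, whose variance is about $1/(U^2|T_j|)$. The link costs about $rBU^2$ in Fisher information. The machines at the far end know almost nothing about $u$, and they contribute the spectral term. The complete proof is in Appendix B. ∎

The two terms in (2) correspond to the two methods in Theorem 3.1. The local sample size $n/d$ does not multiply the second term. In Example 3.2, every protocol needs
$$\Delta^2\ge c\min\Big\{\frac D{Bn},\ \frac1{dB\log^4n}\Big\},$$
even if the center is told $l$ after the messages are sent.

### 4.3 General Protocols

Because (2) holds for every $\rho$, it can be turned into a simulation of any given protocol.

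**Theorem 4.4 (Universality).** *Let $\mathcal P$ be a finite family of at least two densities with values in $[\delta,1/\delta]$, and suppose $\|p'-p\|_s\le A\|p'-p\|_2$ for all $p,p'\in\mathcal P$. Let $d\ge8\delta^{-1}\log n$ and $n_0=A^2dB\log^4n$. Suppose some protocol of length $B$ has error $\epsilon$ in a pseudometric $\ell$.*

*(1) There is a space $V$ of bounded functions, with $\dim V\le C(B+\log|\mathcal P|)$, such that every pair with $\ell(p,p')>2\epsilon$ satisfies*
$$n\|P_V(p'-p)\|_2^2+n_0\|p'-p\|_2^2\ge c\,\delta .$$

*(2) KL-averaging in $V$, applied to $O(\log|\mathcal P|)$ batches of $O(n/\delta^2)$ points, together with a subsample of $O(n_0\delta^{-2}\log|\mathcal P|)$ points, has error $2\epsilon$. This holds for any number of machines and any partition rule.*

*Proof.* See Appendix C. ∎

For a parametric model, the theorem applies to a fine net. If density differences are sub-Gaussian on the scale of their $L^2$ norms, then $A=O(\sqrt{\log n})$ in every dimension.

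A learner that meets $d$ tasks in sequence and carries $B$ bits between them is a protocol. With $d\asymp\log n$ tasks, Theorem 4.4 replaces its memory by a random replay buffer and running sums of fixed statistics.

The next result concerns protocols that lose almost nothing. The classical Pitman–Koopman–Darmois theorem says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension. The following version is approximate and imposes no regularity on the messages.

**Theorem 4.5 (Nearly Lossless Protocols).** *Let $\rho$ be as in Definition 4.2, with $p,p'\in[\delta,1/\delta]$ and $|S|\le A$. Let $0<\epsilon<1$. There is a constant $C_\delta$, depending only on $\delta$, such that if*
$$K\ge C_\delta B/\epsilon^2,\qquad d\ge16\delta^{-1}\log n,\qquad n/d\ge C_\delta A^2B^2\epsilon^{-4}\log^4n,$$
*then each pair can be assigned random rules, not necessarily balanced, for which every protocol of length $B$ satisfies*
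$$\mathbb E_\rho H(\mathbb M_{p,\pi},\mathbb M_{p',\pi'})\le\mathbb E_\rho H(p^{\otimes n},p'^{\otimes n})-\frac{\delta^2}5w_K(\rho)+\epsilon .$$

*Proof.* See Appendix C. ∎

If a protocol comes within $\epsilon$ of the pooled data under all partitions, then $w_K\le10\epsilon/\delta^2$. An exponential family of dimension $O_\delta(B/\epsilon^2)$ is therefore nearly lossless as well. The relative loss due to curvature vanishes as $n/d$ grows, whereas the loss due to width does not.

**Example 4.6 (Logistic Regression with Label Noise).** Let $x\sim\mathcal N(0,I_D)$ and $\Pr(y\mid x)=\frac12+\frac14y\tanh(\theta^Tx)$ for $y=\pm1$. Let $\rho$ perturb the length of a uniformly random unit vector $\theta$. For each fixed $j$, Appendix C shows that $w_K\ge c_j>0$ when $K=O(D^j)$ and $D,n$ are large. In the regime of Theorem 4.5, messages of any fixed polynomial length therefore lose a constant fraction of the information.

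## 5 Gaussian Mixture Models

We now turn to the model class in the experiments of Liu and Ihler (2014), in its simplest form. Let $\mathcal P$ consist of the mixtures $P_\Gamma=\Gamma*\mathcal N(0,I_D)$, where $\Gamma$ has at most $\kappa$ atoms, all in the unit ball. For $n\ge D$, the centralized minimax Hellinger rate is $\sqrt{D/n}$ (Doss et al., 2023, Theorem 1.2). Constants in this section may depend on $\kappa$.

**Theorem 5.1.** *(1) Let $\kappa\ge2$ and $d\ge16\log n$. A protocol of length $B$ with Hellinger error $\epsilon$ must satisfy*
$$\epsilon^2\ge c\min\bigg\{\frac1{dB\log^{2\kappa+3}n},\ \frac1n\sqrt{\frac{D^{2\kappa-1}}B}\bigg\}.$$

*(2) Let $\kappa\ge3$ and $n\ge D^{8\kappa}$. There is a protocol of length $CD^{2\kappa-3}\log n$ with Hellinger error $C\sqrt{D/n}$, for every $d$ and every partition rule. It uses KL-averaging with the statistics $f(x)$ and $|x|^2f(x)$, where $f$ ranges over monomials of degree at most $2\kappa-3$.*

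*(3) If $\kappa\ge3$, $n\ge D^{8\kappa}$ and $16\log n\le d\le\sqrt n$, the least length that attains the centralized rate lies between $cD^{2\kappa-3}$ and $CD^{2\kappa-3}\log n$.*

*Proof.* See Appendix D. ∎

To see the effect of heterogeneity, take $d\asymp\log n$ and $B\asymp D\log n$, which is enough to send a fitted mixture. Under a random partition, one machine's estimate already has squared error $O(D\log n/n)$. Under the worst balanced partition, part (1) keeps the squared error above $1/(D\operatorname{polylog}n)$ for all $n\le D^\kappa$. The robustness observed for partitions by label therefore cannot extend to all partitions, for KL-averaging of local mixtures or for any other method with messages of that size.

## 6 Conclusion and Future Directions

Under heterogeneous partitions, the role of exponential families does not depend on the use of MLEs. For the models considered here, any protocol gains from large local samples essentially only through sums of fixed statistics. Three questions remain open: whether a fixed number of machines already forces (2), whether the assumption $p\ge\delta$ can be weakened, and whether the factor $\log|\mathcal P|$ in the sample size of Theorem 4.4 is necessary. Our results concern information only, and we have not addressed computation at the fusion center.

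## Appendix A: Basic Lemmas

**Notation.** Mutual information is measured in nats. We use Ky Fan's formula
$$\Lambda_B(\Sigma)=\max\{\operatorname{tr}(Q\Sigma):0\preceq Q\preceq I,\ \operatorname{tr}Q\le B\}, \tag{3}$$
which shows that $\Lambda_B$ is monotone and subadditive. The operator $\sum_iy_i\otimes y_i$ has the same nonzero eigenvalues as the Gram matrix of the $y_i$.

**Lemma A.1.** *If $G$ is a standard Gaussian vector or a vector of independent uniform signs, then $\mathbb E|\mathbb E(G\mid M)|^2\le2I(G;M)$ for any random variable $M$.*

*Proof.* Since $\log\mathbb Ee^{v^TG}\le|v|^2/2$, the variational formula for KL divergence bounds the divergence of the posterior from the prior below by $v^T\mathbb E(G\mid M)-|v|^2/2$. Take $v=\mathbb E(G\mid M)$ and average. ∎

In the next two lemmas, $\omega$, $\alpha$ and the earlier messages are fixed, and $M$ is one machine's message, of length $B$.

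**Lemma A.2.** *If, given a random variable $G$, the machine's points are i.i.d. with a density at most $2$, then $I(G;M)\le B$.*

*Proof.* Fix a bit string and a number $b\le b_2$ of transmitted points. By a union bound over their indices, this part of the conditional law of $M$ is dominated by $(2n)^b\nu^{\otimes b}$. These dominating measures have total mass at most $2^{b_1}(4n)^{b_2}\le2^B$. So the conditional law of $M$ has divergence at most $B\log2$ from one fixed probability measure. ∎

The next lemma is a bound of the type in Barnes et al. (2020), proved with the ghost sample of Steinke and Zakynthinou (2020).

**Lemma A.3.** *Suppose the machine holds i.i.d. points $x_1,\dots,x_N$, with $N\le n$, and $y_i=y(x_i)$ are square-integrable vectors with mean zero. Then*
$$\mathbb E\Big|\mathbb E\Big(\sum_iy_i\,\Big|\,M\Big)\Big|^2\le8\,\mathbb E\Lambda_B\Big(\sum_iy_i\otimes y_i\Big).$$

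*Proof.* Draw $2N$ i.i.d. points $x_i^\pm$ and independent uniform signs $\sigma_i$, and set $x_i=x_i^{\sigma_i}$. Let $z_i=y(x_i^+)-y(x_i^-)$. The unused points are independent of $M$, so $\mathbb E(\sum y_i\mid M)=\mathbb E(\sum\sigma_iz_i\mid M)$. By Jensen's inequality we may also condition on all $2N$ points.

Given these points, $M$ takes at most $2^B$ values. Let $\bar\sigma=\mathbb E(\sigma\mid M)$ and $Q=\mathbb E\bar\sigma\bar\sigma^T$. Then $0\preceq Q\preceq I$, and $\operatorname{tr}Q\le2B$ by Lemma A.1. Applying (3) to $Q/2$ and the Gram matrix of the $z_i$ gives $\mathbb E|\sum\bar\sigma_iz_i|^2\le2\Lambda_B(\sum z_i\otimes z_i)$. Finally, $z_i\otimes z_i\preceq2y(x_i^+)^{\otimes2}+2y(x_i^-)^{\otimes2}$. ∎

**Lemma A.4.** *Let $y_1,\dots,y_N$ be i.i.d. in a separable Hilbert space, with $\Sigma=\mathbb E\,y_1\otimes y_1$ and $m^2=\mathbb E\max_i|y_i|^2<\infty$. Then*
$$\mathbb E\Lambda_B\Big(\sum_iy_i\otimes y_i\Big)\le C\big[N\Lambda_B(\Sigma)+Bm^2\log(2N)\big].$$

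*Proof.* The case $B=1$ is the argument of Rudelson (1999). For fixed symmetric matrices $A_i$ of size at most $N$ and independent uniform signs,
$$\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|\le\sqrt{2\log(2N)}\,\Big\|\sum_iA_i^2\Big\|^{1/2}$$
(Tropp, 2015, Chapter 4). Symmetrize and apply this on the span of the $y_i$. For $E=\mathbb E\|\sum y_i\otimes y_i\|$ we obtain $E\le N\|\Sigma\|+2m\sqrt{2E\log(2N)}$, and hence $E\le2N\|\Sigma\|+8m^2\log(2N)$.

For general $B$, let $P$ project onto the top $B$ eigenvectors of $\Sigma$, and use $y^{\otimes2}\preceq2(Py)^{\otimes2}+2(y-Py)^{\otimes2}$. Bound $\Lambda_B$ of the first sum by its trace, and $\Lambda_B$ of the second by $B$ times its norm. The claim follows from $B\lambda_{B+1}(\Sigma)\le\Lambda_B(\Sigma)$. ∎

**Lemma A.5.** *Under $\nu$, let $x\sim\mathcal N(0,I_D)$ and let $y$ be an independent, possibly constant, label. Suppose $\psi(z,y)$ has only Hermite components of degree at least $j$ in $z$. For $v$ uniform on the unit sphere, put $u_v=\psi(v^Tx,y)$. Then*
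$$\Lambda_B(\mathbb E\,u_v\otimes u_v)\le C_j\|\psi\|_2^2\sqrt{B/D^j}.$$

*Proof.* Hermite orthogonality gives $|\langle u_v,u_{v'}\rangle|\le\|\psi\|_2^2|v^Tv'|^j$. With $v,v'$ independent, the squared eigenvalues sum to $\mathbb E\langle u_v,u_{v'}\rangle^2\le\|\psi\|_2^4(2j-1)!!\,D^{-j}$. Apply the Cauchy–Schwarz inequality. ∎

## Appendix B: Proof of Theorem 4.3

**(i) The partitions.** Put
$$r=\lceil n^{1/J}\rceil,\qquad L=r^J,\qquad R=\lfloor\delta d/(4J)\rfloor,\qquad a=d/R .$$
Then
$$n\le L\le2n^2,\qquad2RJ\le\delta d/2,\qquad a^2R\le8Jd/\delta. \tag{4}$$

Form $R$ chains, indexed by $c\in[R]$. Each chain has one machine at each depth $1,\dots,J-1$, and $J$ machines, called *leaves*, at depth $J$. This uses $d_0=R(2J-1)\le d/2$ machines. The others have depth $0$. Assign these roles so that deeper machines speak earlier.

Draw the following independently:

- pairs $(p_l,p_l')$, $l\in[L]$, i.i.d. from $\rho$, with differences $u_l$;
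- a uniformly random ordering of $[L]$;
- standard Gaussians $g_{cjl}$, for $c\in[R]$, $j\in[J]$ and $l\in[L]$.

Let $T_j$ be the set of the first $r^j$ indices in the ordering, so that $T_0=\{l_*\}$ and $T_J=[L]$. The true pair is $(p,p')=(p_{l_*},p'_{l_*})$, which has law $\rho$. Write $u=u_{l_*}$.

Let $\tau$ clip real numbers to $[-1/8,1/8]$, and define
$$\beta_j=\frac1{8e^2U\sqrt{s\,r^j}},\qquad h_{cj}=\beta_j\sum_{l\in T_j}g_{cjl}u_l,\qquad f_{cj}=\tau(h_{cj})-\int\tau(h_{cj})\,d\nu .$$
Each $f_{cj}$ has integral zero and satisfies $|f_{cj}|\le1/4$. For $t\in[0,1]$, give machine $k$ the density
$$q_k=\begin{cases}1+f_{cJ}/J&\text{at a leaf of chain }c,\\[2pt] 1+f_{cj}-f_{c,j+1}&\text{at depth }1\le j<J\text{ of chain }c,\\[2pt] \dfrac{d(p+tu)-d_0-\sum_cf_{c1}}{d-d_0}&\text{at depth }0.\end{cases}$$
All of these integrate to one. The chain densities lie in $[1/2,3/2]$, and the others are at least $\delta/2$ by (4). Their sum telescopes to $d(p+tu)$. Conditionally on the true pair, we have thus defined a balanced random rule for $p+tu$. Let $\pi$ and $\pi'$ be the rules at $t=0$ and $t=1$. By balance, $\alpha$ is independent of all the variables drawn above.

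**(ii) The derivative in $t$.** Let $\mathcal O=(p,p',\omega,M)$, and let $\psi(\mathcal O)$ be bounded and measurable. Fix $\omega$, $\alpha$, the $L$ pairs and the ordering. Let $F(t,g)$ be the expectation of $\psi$ over the data.

The function $F$ is a continuous multilinear form on $L^1(\nu)^n$, evaluated at the densities of the $n$ points. These densities are Lipschitz in $(t,g)$ as elements of $L^1(\nu)$. They are differentiable whenever all the sets $\{|h_{cj}|=1/8\}$ are $\nu$-null, which holds for almost every $g$ by Fubini's theorem. Consider the directional derivative
$$\mathcal D=\partial_t+\sum_{c,j}\frac a{\beta_j}\,\frac{\partial}{\partial g_{cjl_*}} .$$
We have $\mathcal Dh_{cj}=au$. Since $\int u\,d\nu=0$, it follows that $\mathcal Df_{cj}=a(u-e_{cj})$, where $e_{cj}$ is $u\,\mathbf 1\{|h_{cj}|>1/8\}$ minus its integral. Using $aR=d$, we get
$$\mathcal Dq_k=\frac aJ\,u\,\mathbf 1\{k\text{ is a leaf}\}+\varepsilon_k .$$
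In the three cases of the definition of $q_k$, the remainder $\varepsilon_k$ equals
$$-\frac aJe_{cJ},\qquad a(e_{c,j+1}-e_{cj}),\qquad\frac a{d-d_0}\sum_ce_{c1}.$$

The product rule gives
$$\mathcal DF=\mathbb E\Big[\psi\sum_k\sum_{i\in\alpha_k}\frac{\mathcal Dq_k(x^i)}{q_k(x^i)}\,\Big|\,g\Big].$$
Gaussian integration by parts gives $\mathbb E[\partial F/\partial g_{cjl_*}]=\mathbb E[g_{cjl_*}F]$. Solving for $\partial_tF$ and averaging, we obtain
$$\frac d{dt}\mathbb E_t[\psi\mid p,p']=\mathbb E_t[\psi Z\mid p,p'],\qquad Z=Z_{\rm leaf}+Z_{\rm clip}-\sum_{j=1}^JZ_j, \tag{5}$$
where
$$Z_{\rm leaf}=\frac aJ\sum_{k\text{ leaf}}\sum_{i\in\alpha_k}\frac{u(x^i)}{q_k(x^i)},\qquad Z_{\rm clip}=\sum_k\sum_{i\in\alpha_k}\frac{\varepsilon_k(x^i)}{q_k(x^i)},\qquad Z_j=\frac a{\beta_j}\sum_cg_{cjl_*}.$$

Fix $t$, and put $\|Y\|_{\mathcal O}^2=\mathbb E[\mathbb E(Y\mid\mathcal O)^2]$. This defines a seminorm, and conditioning on more variables can only increase it. We bound the terms of $Z$ in turn.

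**(iii) The clipping term.** The Gaussian moment bound and Minkowski's inequality give
$$\mathbb E\|h_{cj}\|_s^s\le\big(\sqrt s\,\beta_jr^{j/2}U\big)^s=(8e^2)^{-s}.$$
Hence $\mathbb E\,\nu(|h_{cj}|>1/8)\le e^{-2s}$. Since $s\ge4$, the Cauchy–Schwarz inequality gives $\mathbb E\|e_{cj}\|_2^2\le U^2e^{-s}=U^2/n^2$. So $\mathbb E\|\varepsilon_k\|_2^2\le4d^2U^2/n^2$ for every $k$. The $n$ summands of $Z_{\rm clip}$ are conditionally independent and centered, and $q_k\ge\delta/2$. Therefore
$$\|Z_{\rm clip}\|_{\mathcal O}^2\le\frac{8d^2U^2}{\delta n}\le\frac{8dU^2}\delta. \tag{6}$$

**(iv) The links.** For $j=1$ we use the direct bound $\mathbb EZ_1^2=a^2R/\beta_1^2=Ca^2RsrU^2$.

Now let $j\ge2$. Let $\mathcal G$ consist of $\omega$, $\alpha$, the $L$ pairs, the sets $T_{j-1},\dots,T_J$, and the Gaussians on all links other than $j$. Put
$$G_c=(g_{cjl})_{l\in[L]},\qquad G=(G_c)_{c\in[R]},\qquad T=(T_0,\dots,T_{j-2}).$$
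Let $M^+$ be the messages from depth at least $j-1$. They form an initial segment of $M$. Two conditional independence properties hold.

- The densities at depth at least $j-1$ are functions of $(\mathcal G,G)$. Given $\mathcal G$, the pair $(G,M^+)$ is therefore independent of $T$, and $l_*$ is uniform on $T_{j-1}$.
- The remaining densities are functions of $(\mathcal G,T)$. Given $(\mathcal G,T,M^+)$, the remaining messages are therefore independent of $G$.

Let $\mu_c=\mathbb E(G_c\mid\mathcal G,M^+)$. The two properties show that $\mathbb E(g_{cjl_*}\mid\mathcal G,T,M)$ is coordinate $l_*$ of $\mu_c$. Since $(\mathcal G,T,M)$ determines $\mathcal O$, averaging over $l_*$ gives
$$\|Z_j\|_{\mathcal O}^2\le\frac{a^2}{\beta_j^2\,r^{j-1}}\ \mathbb E\Big|\sum_c\mu_c\Big|^2 .$$

Given $\mathcal G$ and the earlier messages, the law of a message in $M^+$ depends on $G$ only through the $G_c$ of the speaker's chain. By induction, the $G_c$ stay conditionally independent, and each message changes the posterior of at most one of them. The martingales $k\mapsto\mathbb E(G_c\mid\mathcal G,M_{\le k})$ thus start at zero, and no two move at the same step. Their final values $\mu_c$ are orthogonal.

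Only the densities at depths $j-1$ and $j$ depend on $G$. The number of these machines is $R_j=2R$ for $j<J$, and $R_J=(J+1)R$. Lemma A.1, the chain rule for information and Lemma A.2 give
$$\mathbb E\Big|\sum_c\mu_c\Big|^2=\sum_c\mathbb E|\mu_c|^2\le2I(G;M^+\mid\mathcal G)\le2BR_j .$$
So $\|Z_j\|_{\mathcal O}^2\le Ca^2srU^2BR_j$. By the triangle inequality and (4),
$$\Big\|\sum_jZ_j\Big\|_{\mathcal O}^2\le CJ^2a^2R\,srBU^2\le\frac C\delta\,dBU^2J^3n^{1/J}\log n. \tag{7}$$

**(v) The leaves.** Now let $\mathcal G$ consist of $\omega$, $\alpha$, the $L$ pairs and all the Gaussians. Since $T_J=[L]$, it determines the leaf densities. Define $\Phi(x)=L^{-1/2}(u_l(x))_{l\in[L]}$. For a leaf $k$, put
$$Y_k=\sum_{i\in\alpha_k}y_i,\qquad y_i=\frac{\Phi(x^i)}{q_k(x^i)},\qquad\mu_k=\mathbb E(Y_k\mid\mathcal G,M_{\le k}).$$

The leaves speak first. Given $\mathcal G$, their data and messages are independent of the ordering. Later messages depend on the data of leaf $k$ only through $M_k$. So $\mu_k$ is also the conditional mean of $Y_k$ given $\mathcal G$, the ordering and all of $M$. The $y_i$ are centered given $(\mathcal G,M_{<k})$, so the $\mu_k$ are martingale differences. Averaging over $l_*$, which is uniform on $[L]$, gives
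$$\|Z_{\rm leaf}\|_{\mathcal O}^2\le\frac{a^2}{J^2}\sum_{k\text{ leaf}}\mathbb E|\mu_k|^2 .$$

Condition on $(\mathcal G,M_{<k})$. The second-moment matrix of $y_i$ is at most $2\int\Phi\Phi^Td\nu$. The matrix $\int\Phi\Phi^Td\nu$ has the same nonzero eigenvalues as $\hat\Sigma=L^{-1}\sum_lu_l\otimes u_l$. Jensen's inequality gives $\int|\Phi|^sd\nu\le U^s$, so
$$\mathbb E\max_i|y_i|^2\le\big(n\,2^sU^s\big)^{2/s}=4eU^2 .$$
Lemmas A.3 and A.4 now bound the conditional mean of $|\mu_k|^2$ by $C[\,|\alpha_k|\Lambda_B(\hat\Sigma)+BU^2\log n]$.

A second application of Lemma A.4 gives
$$\mathbb E\Lambda_B(\hat\Sigma)\le C\big[\Lambda_B(\Sigma_\rho)+BU^2\log(2L)/L\big].$$
The size $|\alpha_k|$ is independent of $\hat\Sigma$ and has mean $n/d\le L$. There are $RJ$ leaves, so (4) yields
$$\|Z_{\rm leaf}\|_{\mathcal O}^2\le\frac C\delta\big[n\Lambda_B(\Sigma_\rho)+dBU^2\log n\big]. \tag{8}$$

**(vi) Integration.** Fix the true pair, and put $\mathcal I_t=\mathbb E_t[\mathbb E_t(Z\mid\mathcal O)^2\mid p,p']$. Take a finite measurable partition of the range of $(\omega,M)$. Its cell probabilities $P_i(t)$ are polynomials in $t$. By (5) and the Cauchy–Schwarz inequality, $\sum_i\dot P_i^2/P_i\le\mathcal I_t$, the sum being over cells of positive probability. Hence
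$$\sum_i\Big(\sqrt{P_i(1)}-\sqrt{P_i(0)}\Big)^2\le\frac14\int_0^1\mathcal I_t\,dt .$$
The supremum of the left side over finite partitions is $H^2(\mathbb M_{p,\pi},\mathbb M_{p',\pi'})$. Average over $\rho$ and apply (6)–(8), which hold for every $t$. ∎

## Appendix C: General Protocols

**Proof of Theorem 4.4.** Let $\mathcal S$ be the set of pairs with $\ell(p,p')>2\epsilon$ and $n_0\|u\|_2^2\le c_1\delta$, for a small universal $c_1$. Part (1) needs proof only for these pairs.

For any $\rho$ on $\mathcal S$, apply (2) with $U=A\max_{\mathcal S}\|u\|_2$. If $c_1$ is small enough, the second term contributes at most $1/18$. By (1), $n\Lambda_B(\Sigma_\rho)\ge c\delta$. Formula (3) and the minimax theorem, on the finite-dimensional span of the differences, give a single operator $Q$ with
$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le B,\qquad n\langle u,Qu\rangle\ge c\delta\quad\text{for all pairs in }\mathcal S .$$

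Draw $\xi_1,\dots,\xi_K$ independently from $\mathcal N(0,Q)$, with $K=\lceil C(B+\log|\mathcal P|)\rceil$, and let $V$ be their span. By Chevet's inequality (Gordon, 1985), the matrix with these columns has expected norm at most $\sqrt{\operatorname{tr}Q}+\sqrt{K\|Q\|}\le2\sqrt K$. With probability at least $1/2$, therefore,
$$\hat Q:=K^{-1}\sum_i\xi_i\otimes\xi_i\preceq16P_V .$$
For each $u$, the ratio $\langle u,\hat Qu\rangle/\langle u,Qu\rangle$ has law $\chi_K^2/K$, and is below $1/2$ with probability at most $e^{-K/16}$. By a union bound, some realization has $\|P_Vu\|_2^2\ge\langle u,Qu\rangle/32$ on all of $\mathcal S$. This proves part (1).

For each unordered pair at distance more than $2\epsilon$, part (1) and Theorem 3.1 give a test with error at most $1/4$. It uses either one batch of $Cn/\delta^2$ points or $Cn_0/\delta^2$ raw points. Take the majority of $C\log|\mathcal P|$ independent repetitions, and output any density that loses no test. With probability at least $2/3$ the true density wins all its tests, and every density farther than $2\epsilon$ from it is then eliminated. ∎

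**Proof of Theorem 4.5.** Put $\bar S=S-\int S\,d\nu$, so that $\|\bar S\|_2^2\le1/\delta$ and $|\bar S|\le2A$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $\mathbb E_\rho\bar S\otimes\bar S$. Set $\lambda=c_\delta\epsilon^2/B$ for a small $c_\delta$, and let $V$ be spanned by the $\phi_i$ with $\lambda_i>\lambda$. Then $\dim V\le1/(\delta\lambda)\le K$.

Almost everywhere, $\sum_i\lambda_i\phi_i(x)^2=\mathbb E_\rho\bar S(x)^2\le4A^2$. So $|P_V\bar S|\le2A/\sqrt{\delta\lambda}$ by the Cauchy–Schwarz inequality. The residual $z=\bar S-P_V\bar S$ satisfies
$$\int z\,d\nu=0,\qquad\langle S,z\rangle=\|z\|_2^2,\qquad|z|\le A':=\frac{4A}{\sqrt{\delta\lambda}},\qquad\mathbb E_\rho\|z\|_2^2\ge\delta w_K .$$
The last inequality holds because $\operatorname{var}_p(S-P_V\bar S)=\operatorname{var}_p(z)\le\|z\|_2^2/\delta$. For large $C_\delta$, the ratio $A'/\sqrt n$ is at most a small multiple of $\epsilon$.

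Define the intermediate density $p''=p'-\delta z/\sqrt n\ge\delta/2$. Apply (2) to the pairs $(p'',p')$, with $\delta/2$ in place of $\delta$. Their operator has norm at most $\lambda/n$, and we may take $U=A'/\sqrt n$. We obtain rules $\pi,\pi'$ with
$$\mathbb E_\rho H^2(\mathbb M_{p'',\pi},\mathbb M_{p',\pi'})\le\frac C\delta\Big[B\lambda+\frac{dBA'^2\log^4n}n\Big]\le\frac{\epsilon^2}4,$$
on choosing first $c_\delta$ and then $C_\delta$. Use the same rule $\pi$ for $p$. Data processing gives $H(\mathbb M_{p,\pi},\mathbb M_{p'',\pi})\le H(p^{\otimes n},p''^{\otimes n})$.

Now $p''=p(1+S''/\sqrt n)$ with $S''=S-\delta z/p$. We have $|S''|\le2A'$ and
$$\mathbb E_pS''^2=1-2\delta\|z\|_2^2+\delta^2\int\frac{z^2}p\,d\nu\le1-\delta\|z\|_2^2 .$$
For any centered score $T$ with $|T|\le2A'$ and $v=\mathbb E_pT^2\le1$, Taylor expansion gives
$$\mathbb E_p\sqrt{1+T/\sqrt n}=1-\frac v{8n}\big(1+O(A'/\sqrt n)\big).$$
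The Hellinger distance between the corresponding $n$-fold products is therefore $h(v)+O(A'/\sqrt n)$, where $h(v)=(2-2e^{-v/8})^{1/2}$. Since $h'\ge1/5$ on $(0,1]$,
$$H(p^{\otimes n},p''^{\otimes n})\le H(p^{\otimes n},p'^{\otimes n})-\frac\delta5\|z\|_2^2+\frac\epsilon2 .$$
Apply the triangle inequality and average over $\rho$. ∎

**Details of Example 4.6.** Let $\nu$ make $x$ standard Gaussian and $y$ an independent uniform sign. Then $p_\theta=1+\frac12y\tanh(\theta^Tx)\in[1/2,3/2]$. Compare a unit vector $\theta$ with $(1+t_n)\theta$, where $t_n\asymp n^{-1/2}$ normalizes the score.

The score is $S_n(\theta^Tx,y)$, where $S_n(z,y)$ converges boundedly to a nonzero multiple of $yz\operatorname{sech}^2z/(1+\frac12y\tanh z)$. This limit is bounded and nonconstant in $z$, so it is not a polynomial in $z$. For large $n$, the part of $S_n$ of Hermite degree above $j$ thus has squared norm at least some $c_j'>0$.

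Let $P$ project onto Hermite degrees above $j$. Then $\operatorname{var}_p(S-g)\ge\frac12\|PS-Pg\|_2^2$, and $\dim PV\le K$. Lemma A.5 gives
$$w_K\ge\tfrac12\Big(c_j'-C_j\sqrt{K/D^{j+1}}\Big),$$
which proves the claim. ∎

## Appendix D: Gaussian Mixtures

Constants here may depend on $\kappa$.

**Proof of Theorem 5.1(1).** We place two moment-matched mixtures along a hidden direction, as in Diakonikolas et al. (2017).

Put $m=2\kappa-1$ and let $Y\sim\mathrm{Binomial}(m,1/2)$. Let $\gamma$ and $\gamma'$ be the laws of $2Y/m-1$ conditioned on $Y$ being even and odd. Each has $\kappa$ atoms in $[-1,1]$. Integration against $\gamma'-\gamma$ is a nonzero multiple of an $m$-th finite difference. So their moments agree below order $m$ and differ at order $m$. Their average is symmetric and $m\ge3$, so both have mean zero.

Let $\nu=\mathcal N(0,I_D)$. For a unit vector $v$ and $0<\eta\le1/(2\sqrt s)$, define
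$$p_v(x)=\int\exp\big(\eta z\,v^Tx-\eta^2z^2/2\big)\,d\gamma(z),$$
and define $p_v'$ in the same way from $\gamma'$. Both belong to $\mathcal P$, and both are at least $e^{-\eta^2/2}\ge1/2$ by Jensen's inequality. In terms of the orthonormal Hermite polynomials $h_j$,
$$u_v=p_v'-p_v=\sum_{j\ge m}c_j\eta^jh_j(v^Tx),\qquad|c_j|\le2,\quad c_m\ne0 .$$
Thus $\|u_v\|_2\le C\eta^m$. Gaussian hypercontractivity, $\|h_j\|_s\le s^{j/2}$, gives $\|u_v\|_s\le4(\eta\sqrt s)^m$.

Let $v$ be uniform on the sphere. By (2) and Lemma A.5,
$$\mathbb E_vH^2(\mathbb M_{p_v,\pi},\mathbb M_{p_v',\pi'})\le C\eta^{2m}N_{\rm eff},\qquad N_{\rm eff}=n\sqrt{B/D^m}+dB\log^{m+4}n .$$
Choose $\eta^{2m}=c/N_{\rm eff}$ with $c$ small. Then $\eta\le1/(2\sqrt s)$, and the bound is below $1/9$. By (1), $H(p_v,p_v')\le2\epsilon$ for some $v$. On the other hand,
$$|c_m|\eta^m=|\langle u_v,h_m(v^Tx)\rangle|\le H(p_v,p_v')\Big(2\int(p_v+p_v')\,h_m(v^Tx)^2d\nu\Big)^{1/2}\le CH(p_v,p_v').$$
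Hence $\epsilon^2\ge c/N_{\rm eff}$, as claimed. ∎

For the upper bound, we show that the two highest moment tensors can be replaced by their partial traces.

**Lemma D.1.** *Fix a dimension $q$ and an integer $N$. The following hold uniformly over all sets of at most $N$ points in the unit ball of $\mathbb R^q$.*

*(a) On the points, any monomial of degree $j$ agrees with a polynomial of degree at most $N-1$ whose coefficients are bounded in terms of $j$ and $N$.*

*(b) If $N\ge5$, every signed measure $\mu$ on the points satisfies*
$$\max_{|\beta|\le N-1}\Big|\int z^\beta d\mu\Big|\le C_{N,q}\max_{|\beta|\le N-3}\Big(\Big|\int z^\beta d\mu\Big|+\Big|\int|z|^2z^\beta d\mu\Big|\Big).$$

*Proof.* (a) List the points as $a^1,\dots,a^N$, with repetitions if needed. The polynomial $\prod_{l=1}^N(z_{i_l}-a^l_{i_l})$ vanishes on all of them. It expresses $z_{i_1}\cdots z_{i_N}$ through terms of lower degree with bounded coefficients. Repeat this reduction.

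(b) Suppose not. Then there is a sequence of such measures for which the left side equals one and the maximum on the right tends to zero. By (a), every moment is bounded along the sequence. Pass to a subsequence along which all moments converge, and let $\mathcal L$ be the limiting linear functional on polynomials.

The bilinear form $(f,g)\mapsto\mathcal L(fg)$ has rank at most $N$, since it is a limit of such forms. The lowest degree $j$ on which $\mathcal L$ is nonzero is $N-2$ or $N-1$. The symmetric tensor $T=\mathcal L(z^{\otimes j})$ is nonzero. Its partial trace is zero, because $j-2\le N-3$.

Consider the block matrix $[\mathcal L(z^{\otimes a}\otimes z^{\otimes b})]_{0\le a,b\le j}$, which has rank at most $N$. Its blocks vanish when $a+b<j$. Its rank is therefore at least the sum of the ranks of the blocks with $a+b=j$, which are the flattenings of $T$.

The flattenings with $a=0$ and $a=j$ have rank one. Every other flattening has rank at least two. Otherwise, for every $v$, the symmetric matrix $T(\cdot,v,\dots,v,\cdot)$ would have rank at most one and trace zero. It would then vanish for every $v$, forcing $T=0$. Thus
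$$N\ge2+2(j-1)=2j\ge2N-4,$$
which contradicts $N\ge5$. ∎

**Proof of Theorem 5.1(2).** Put $\zeta=\sqrt{D/n}$ and $M_j(\Gamma)=\int z^{\otimes j}d\Gamma$. We use the following result of Doss et al. (2023, equation (1.15)). For $\kappa$-atomic probability measures on the unit ball, in any dimension,
$$H^2(P_\Gamma,P_{\Gamma'})\le C\sum_{j\le2\kappa-1}\|M_j(\Gamma)-M_j(\Gamma')\|_F^2. \tag{9}$$
Like their estimator of the mixing distribution, ours first finds a subspace and then fits moments within it.

*The messages.* Let $V$ be the span of the statistics in the theorem. There are at most $CD^{2\kappa-3}$ of them. Each machine sends their sums over its points in each half of the sample.

For a polynomial $f$, put $\tilde f=e^{-\nabla^2/2}f$, a finite sum. Then $\mathbb E_{P_\Gamma}\tilde f=\int f\,d\Gamma$. The Laplacian maps $V$ into the polynomials of degree at most $2\kappa-3$, so $f\in V$ implies $\tilde f\in V$. The center can thus compute the mean of $\tilde f$ on either half, for any $f\in V$.

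With probability at least $0.99$, all coordinates of all observations are at most $Cn$ in absolute value. The polynomials used below have coefficients at most $CD^C$. So $C\log n$ bits per sum make all rounding errors at most $1/n$, and we absorb these into the $O(\zeta)$ terms.

*First half: a subspace.* Since $\kappa\le2\kappa-3$, the center has the unbiased estimates $\hat M_j$ of $M_j(\Gamma)$ for $j\le\kappa$. We claim that, with probability at least $0.9$,
$$\max_{j\le\kappa}\ \sup_{|v|=1}\big|\langle\hat M_j-M_j(\Gamma),v^{\otimes j}\rangle\big|\le C\zeta. \tag{10}$$

For fixed $v$, the error is a mean of centered i.i.d. variables $\xi_i$, each a polynomial of degree $j$ in $v^Tx^i$. Their norms satisfy $\|\xi_i\|_{L^t}\le Ct^{\kappa/2}$. For $t\ge2$, Rosenthal's inequality in the form of Pinelis (1994) states that
$$\Big\|\sum_i\xi_i\Big\|_{L^t}\le C\sqrt t\,\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}+Ct\,\big\|\max_i|\xi_i|\big\|_{L^t}.$$
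With $t=D+3$, the error has $L^t$ norm at most $C(\sqrt{t/n}+t^{1+\kappa/2}n^{-3/4})\le C\zeta$. By polarization, the supremum in (10) is at most twice the maximum over a net of the sphere with $C^D$ points. Taking that maximum multiplies the $L^t$ bound by at most $C^{D/t}\le C$. Markov's inequality proves (10).

Let $\Gamma_1$ minimize the left side of (10) over $\kappa$-atomic probability measures on the ball. Let $E$ be the span of its atoms, and let $\Gamma_E$ be the projection of $\Gamma$ onto $E$. The atoms of $\Gamma$ and $\Gamma_1$ together span a space of dimension at most $2\kappa$. Choose orthonormal coordinates on this space that extend a basis of $E$. By (10) and polarization, the moments of $\Gamma$ and $\Gamma_1$ up to order $\kappa$ differ by $O(\zeta)$.

Consider a monomial $z_if(z)$ of degree at most $2\kappa-1$, where coordinate $i$ is orthogonal to $E$. By Lemma D.1(a), $f$ agrees on the atoms of $\Gamma$ with a polynomial $g$ of degree at most $\kappa-1$ with bounded coefficients. Since $z_i$ vanishes on $E$,
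$$\int z_if\,d\Gamma=\int z_ig\,d\Gamma=\int z_ig\,d(\Gamma-\Gamma_1)=O(\zeta).$$
All other monomials have the same integral under $\Gamma$ and $\Gamma_E$. Therefore
$$\|M_j(\Gamma)-M_j(\Gamma_E)\|_F\le C\zeta\qquad\text{for }j\le2\kappa-1. \tag{11}$$

*Second half: a fit within the subspace.* Condition on $E$. Let $f$ range over the boundedly many monomials of degree at most $2\kappa-3$ in the coordinates of $E$. Write $x=x_E+x_\perp$. The estimator $\tilde f$ has bounded variance, and
$$\widetilde{|x|^2f}=\widetilde{|x_E|^2f}+\big(|x_\perp|^2-\dim E^\perp\big)\tilde f$$
has variance at most $CD$. By Chebyshev's inequality and (11), with probability at least $0.9$ the second half estimates all the numbers $\int f\,d\Gamma_E$ and $\int|z|^2f\,d\Gamma_E$ to within $C\zeta$.

Let $\hat\Gamma$ be a $\kappa$-atomic probability measure on the unit ball of $E$ that minimizes the largest discrepancy from these estimates. Apply Lemma D.1(b) to $\hat\Gamma-\Gamma_E$, with $N=2\kappa\ge6$ and $q=\dim E\le\kappa$. All moments of this difference up to order $2\kappa-1$ are $O(\zeta)$. Together with (11) and (9), this gives $H(P_{\hat\Gamma},P_\Gamma)\le C\zeta$ with probability at least $2/3$. ∎

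**Proof of Theorem 5.1(3).** The upper bound is part (2). If $\epsilon^2\le CD/n$, part (1) implies that either $B\ge cD^{2\kappa-3}$, or
$$B\ge\frac{cn}{dD\log^{2\kappa+3}n}\ge\frac{c'n^{1/4}}D\ge c'D^{2\kappa-1}.$$
The lower bound holds in both cases. ∎
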